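# Correspondenceless matching of homoriented 2D scans in maps of arbitrary shape: order-optimal localisation from a convex prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns locating a robot of known heading from one panoramic 2D range scan, by comparing that scan with scans simulated in a map. The obstacles may form any closed set. The robot is known to lie in a convex polygon that stays at distance at least $r$ from the obstacles and from which no line of sight is longer than $R$. Every scan may carry adversarial errors of at most $W$ along its rays, and of at most $\sigma$ in any direction; the latter account for finite angular resolution. Put

$$\Delta=\inf_{0<\gamma\le 1}\Big\{\frac{W}{\gamma}+\Big(\frac Rr\Big)^{1+\gamma}\sigma\Big\}.$$

Two results are proved for $\Delta$ sufficiently small relative to $r$. First, a correspondenceless method finds the location to within $O(\Delta)$ using $O(\log(R/\sigma))$ map-scans, with absolute constants. Second, when $R\ge 40r$, no method has a worst-case error of smaller order, even with an exact map and unlimited computation. As a consequence of the first result, two homoriented scans taken at most $r/8$ apart determine their displacement to within $O((W+\sigma)R/r)$ without any map.

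*Keywords:* robot localisation, scan-to-map-scan matching, occlusion, cutting planes, minimax error

## 1. Introduction

A mobile robot with a 2D LIDAR sensor can improve its location estimate by simulating a scan in its map and comparing it with the scan it has measured. This technique, scan-to-map-scan matching, performs well in experiments but is hard to analyse. A small displacement of the sensor can hide or uncover a distant wall, so the ranges depend discontinuously on the location, and two nearby scans may see largely different surfaces.

Filotheou [1], building on a technique for forklift localisation, studies a method that avoids pairing the points of the two scans. When the scans are panoramic and share a heading, his Iterative Correspondenceless Translation Estimator (ICTE) corrects the estimate using the first Fourier coefficient of their difference. He seeks two guarantees in arbitrary environments: convergence from a neighbourhood of estimates that are in line of sight of the true location, and a final error proportional to the disturbance. The argument in [1] takes a monotonicity property of the scan endpoints as given. It supplies no size for the neighbourhood, no rate and no explicit error bound. Moreover, line of sight is not sufficient for ICTE to converge (Remark 3).

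This paper obtains both guarantees with a different correspondenceless method. The prior region must be convex, clear of obstacles and of bounded sight, and the disturbances must be small. Nothing else is assumed about the shape of the map, the overlap of the scans or the size of the prior region. The method needs logarithmically many map-scans, and its error is within a constant factor of the best possible worst-case error.

The method superimposes the two scans and slides a probe away from the sensor until it touches a point of either one. The region swept by the probe is then free as seen from both locations, and is touched as seen from one of them. Up to a controlled slack, this confines the true location to a half-plane, whatever the occlusions are. Giving the probe the shape of the current uncertainty makes each such half-plane remove a fixed fraction of that uncertainty.

Section 2 states the problem and reviews earlier solutions. Section 3 states the two theorems, proves them and gives the method in pseudocode. Section 4 treats the cases where the map or the heading is unavailable, and Section 5 concludes.

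## 2. The overall problem & current solutions

### 2.1 Problem and objective formulation

Throughout, $|\cdot|$ is the Euclidean norm and $B$ is the closed unit disc. The remaining terms are defined in subsection 2.2.

**Problem 1.** A panoramic range sensor of known heading is at an unknown location $\boldsymbol l$ in a map $M$. The following are available:

- numbers $R\ge r>0$, $W\ge0$ and $\sigma>0$;
- an $(r,R)$-admissible prior $K$ containing $\boldsymbol l$;
- one $(W,\sigma)$-scan $\mathcal S$ from $\boldsymbol l$, called the *real scan*;
- on request, a $(W,\sigma)$-scan $\mathcal S^M(z)$ from any $z\in K$, called a *map-scan*.

The objective is an estimate $\hat{\boldsymbol l}$ for which $|\hat{\boldsymbol l}-\boldsymbol l|$ is small for every map and every choice of the disturbances.

### 2.2 Definitions

**Definition 1** (*Map and admissible prior*). A map is a closed set $M\subset\mathbb R^2$ of obstacle points. A convex polygon $K$ with non-empty interior is an $(r,R)$-admissible prior if $\operatorname{dist}(K,M)\ge r$ and every half-line starting in $K$ meets $M$ within distance $R$. We write $\kappa=R/r$.

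Such a polygon has diameter at most $R$. Some bound on sight is necessary, since location along an infinite straight corridor is unobservable.

**Definition 2** (*Disturbed scan*). For vectors $u\ne0$ and $u'$, write $u'\preceq u$ if

$$u'=\lambda u+\mu\frac{u}{|u|}+v,\qquad 0\le\lambda\le1,\quad 0\le\mu\le W,\quad |v|\le\sigma. \tag{1}$$

Thus, up to the disturbances, $u'$ lies on the line of sight to $u$ and not behind $u$. A scan is a compact set $S$ of non-zero vectors, ordinarily the endpoints of $N$ rays relative to the sensor. It is a $(W,\sigma)$-scan from $x$ if

- **(S1)** for every $p\in S$ there is $q\in M-x$ with $q\preceq p$;
- **(S2)** for every $q\in M-x$ there is $p\in S$ with $p\preceq q$.

Condition (S1) says that the sensor does not invent obstacles, and (S2) that it does not see through them. The next two remarks show that the usual sources of error fit this definition. In both, $x$ lies in an admissible prior and $W\le r/4$.

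**Remark 1** (*Map and heading errors*). Moving $u$ by at most $\eta<|u|$ moves $u/|u|$ by at most $2\eta/|u|$. If $|u|\ge2W$, relation (1) therefore survives with $\sigma+2\eta$ in place of $\sigma$. The same holds if $u'$ is moved instead. Hence displacing the points of the map, or those of the scan, by at most $\eta$ adds at most $2\eta$ to $\sigma$. A heading error $\psi$ displaces a scan point $p$ by at most $|\psi||p|$.

**Remark 2** (*Sensors with $N$ rays*). Let the sensor have $N$ equally spaced directions and range errors of at most $W$.

(a) Suppose each beam measures the nearest obstacle in its sector of angle $2\pi/N$. Rotating a vector of length at most $R+W$ between the sector's axis and another direction of the sector moves it by at most $\pi(R+W)/N$. So the endpoints form a $(W,\pi(R+W)/N)$-scan, for every closed $M$.

(b) Suppose the rays are infinitely thin, as in [1]. Put $\eta=4\pi R/N\le R$, and assume that every obstacle point is within $\eta$ of the centre of a disc of diameter $\eta$ contained in $M$. Occupancy grids with cell side at least $\eta$ have this property. Then the endpoints form a $(W,3\eta)$-scan.

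Indeed, (S1) is immediate. For (S2) it suffices to consider the first obstacle $q$ in each direction, so $|q|\le R$. The centre of its disc is within $2R$ of the sensor, hence within $\eta/2$ of a ray. That ray contains an obstacle point within $3\eta/2$ of $q$, and Remark 1 applies.

### 2.3 State-of-the-art approaches

ICTE [1] is the closest predecessor in problem and purpose. It was later combined with heading estimation [2] and applied to pairs of physical scans [3]. These methods, like point-to-line ICP [4] and the Normal Distributions Transform [5], are local iterations. Censi [6] gives a Cramér–Rao bound on the accuracy of range-finder localisation. It concerns random noise and the local geometry of a given map.

Guibas, Motwani and Raghavan [7] find all locations in a simple polygon whose visibility polygon is a translate of a given one. Their input is exact and has unlimited angular resolution.

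Set-membership methods allow bounded errors. Desrochers and Jaulin [8] intersect free-sector and impact constraints, which are close in spirit to (S1) and (S2). Bilevich, Buber and Halperin [9] enclose all consistent poses by subdivision, and also accommodate unknown heading and some unmapped obstacles. These methods retain the true pose. Their accuracy, however, is the size of the set of consistent poses, which they do not bound in advance.

In point cloud registration, the error bound of PASTA [10] depends on the overlap of the two observed shapes. That of PESTO [11] assumes that the four correspondences it selects are approximately correct. Rubix [12] minimises a planar assignment cost globally, and its guarantee concerns that cost.

To our knowledge, no earlier result bounds the distance to the true location uniformly over maps of arbitrary shape, or determines the worst-case error as a function of noise and resolution.

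We use several standard ideas: shallow cutting planes [13], the approximation of a convex body by its ellipse of inertia [14], obstacle inflation [15], and the two-point argument for lower bounds.

## 3. The proposed method

Both results are expressed through

$$\Delta=\inf_{0<\gamma\le1}\Big\{\frac W\gamma+\kappa^{1+\gamma}\sigma\Big\},\qquad\text{which satisfies}\qquad W+\kappa\sigma\le\Delta\le W+\kappa^2\sigma. \tag{2}$$

### 3.1 Attainable accuracy

**Theorem 1.** *Let the assumptions of Problem 1 hold, with $\Delta\le10^{-5}r$. Algorithm 1 returns $\hat{\boldsymbol l}\in K$ with*

$$|\hat{\boldsymbol l}-\boldsymbol l|\le 10^3\Delta .$$

*It requests $O(\log(R/\sigma))$ map-scans and uses the map in no other way. If each scan has at most $N$ points and $K$ has $V$ vertices, it performs $O\big((N+V+\log(R/\sigma))\log(R/\sigma)\big)$ further operations on real numbers. The implied constants are absolute.*

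The proof is in subsection 3.3. For the sensors of Remark 2 and $V=O(N)$, the cost is $O(\log N)$ map-scans and $O(N\log N)$ operations.

### 3.2 Unattainable accuracy

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge40$ and $\Delta\le10^{-5}r$. Then there are a map, an $(r,R)$-admissible prior and two locations in it, at least $c_0\Delta$ apart, such that one and the same set is a $(W,\sigma)$-scan from both. This set comes from $\Theta(R/\sigma)$ thin, equally spaced rays, whose ranges are correct to within $W$ at both locations.*

The proof is in subsection 3.4. Given this scan, any estimate is wrong by at least $c_0\Delta/2$ for one of the two locations. In the stated range, the minimax error of Problem 1 is therefore $\Theta(\Delta)$.

### 3.3 Proof of convergence and accuracy

Fix $\gamma\in(0,1]$ such that

$$\delta:=W/\gamma+\kappa^{1+\gamma}\sigma\le1.1\Delta .$$

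By (2), $W+\sigma\le10^{-5}r$.

For $x\in K$, call a vector $u$ *remote from $x$* if $\operatorname{dist}(x+u,K)\ge0.99r$. In particular $|u|\ge 0.99r$. Every point of $M-x$ is remote. So is every point $p$ of a scan from $x$. To see this, take $q\preceq p$ by (S1). The function $\operatorname{dist}(\cdot,K)$ is convex, 1-Lipschitz and zero at $x$, so

$$r\le\operatorname{dist}(x+q,K)\le\operatorname{dist}(x+p,K)+W+\sigma .$$

The proof has three steps. The first reduces a polygon of candidate locations to a narrow one. The second locates the sensor along a narrow polygon. The third extends the result to the whole prior.

#### Step 1: reducing the area

A convex body in $\mathbb R^d$ whose uniform distribution has mean zero and identity covariance contains the centred ball of radius $\sqrt{(d+2)/d}$ and lies in that of radius $\sqrt{d(d+2)}$ [14, Theorem 4.1]. Thus, if a convex polygon $E$ has centroid $z$ and covariance $\Sigma$, and $AA^\top=8\Sigma$, then

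$$z+\tfrac12AB\subset E\subset z+AB. \tag{3}$$

Let $a\ge b$ be the semi-axis lengths of $AB$. By (3), $AB\subset E-E$, and the width of $E$ lies between $b$ and $2b$. Let $z_K,A_K$ be the corresponding data of $K$.

Call a convex polygon $E\subset K$ *small* if $E-E\subset\frac1{20}A_KB$, and *thin* if its width is at most $r/20$. Both properties pass to subsets.

Suppose that $E$ is small or thin, with $a>100W$ and $b>100\sigma$. The matrix $A$ is free up to an orthogonal factor on the right. Choose it, together with a number $g\ge0$, as follows.

- **Case 1: $b\le r/20$.** The columns of $A$ are the major and minor semi-axes, in that order, and $g=0$.
- **Case 2: $b>r/20$.** Here $E$ is not thin, so it is small. Choose $A$ and $g$ with $A^{-1}(z_K-z)=(g,0)$.

Write $\xi(u)=(\xi_1,\xi_2)=A^{-1}u$, and set

$$H=\{u:\xi_1\ge g,\ |\xi_2|\le8\},\qquad T(u)=\xi_1-\sqrt{64-\xi_2^2}. \tag{4}$$

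The number $T(u)$ is the time at which the ellipse $8AB$, sliding along the first column of $A$, reaches $u$.

Let $p$ minimise $T$ over $(\mathcal S\cup\mathcal S^M(z))\cap H$. Put $s=1$ if $p$ belongs to the map-scan and $s=-1$ otherwise. Define the unit vector $\nu$ and the polygon $E'$ by

$$\nu=\tfrac18\Big(\sqrt{64-\xi_2(p)^2},\ \xi_2(p)\Big),\qquad E'=\big\{y\in E:\ s\,\nu\cdot A^{-1}(y-z)\le\tfrac14\big\}. \tag{5}$$

**Lemma 1.** *The point $p$ exists, $E'$ has non-empty interior, and $\operatorname{area}E'\le0.96\operatorname{area}E$. If $\boldsymbol l\in E$, then $\boldsymbol l\in E'$.*

*Proof.* **The entrance of $H$ is free.** Let $G=\{u:\xi_1=g,\ |\xi_2|\le9\}$, and let $G^*$ be the convex hull of $G\cup\{0\}$. We claim that

$$\operatorname{dist}(x+u,K)\le0.45r\qquad(x\in E,\ u\in G^*). \tag{6}$$

In Case 1, $|u|\le9b\le0.45r$. In Case 2,

$$x+G\subset z_K+(x-z)+9AB\subset z_K+10AB\subset z_K+\tfrac12A_KB\subset K,$$

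so $x+G^*\subset K$ by convexity.

**Effect of the disturbances.** For $t\in\mathbb R\cup\{+\infty\}$, put

$$D_t(u)=\sqrt{\max(\xi_1-t,0)^2+\xi_2^2}.$$

This is the distance from $\xi(u)$ to $(-\infty,t]\times\{0\}$, so it is convex and 1-Lipschitz in $\xi$.

Let $u'\preceq u$ both be remote from some $x\in E$, with $\xi_1(u)\ge g$ and $D_t(u)\le8.5$. Write (1) as $u'=\lambda u+\zeta$. We claim that

$$|\xi(\zeta)|\le0.03,\qquad D_t(u')\le D_t(u)+0.03,\qquad \xi_1(u')\ge g. \tag{7}$$

First, $|\xi(v)|\le\sigma/b\le0.01$. In Case 1, $|\xi_1(u)|\le|u|/a$ and $|\xi_2(u)|\le8.5\le9|u|/r$, so

$$\mu\,|\xi(u)|/|u|\le W/a+9W/r\le0.02 .$$

In Case 2 the same quantity is at most $W/b\le20W/r\le0.02$. This proves the first inequality of (7). The second follows because $\xi_1(u)\ge0$ implies $D_t(\lambda u)\le D_t(u)$.

For the third, suppose $\xi_1(u')<g$. If $\xi_1(\lambda u)\le g$, then $\lambda u\in G^*$. Otherwise the segment $[\lambda u,u']$, which lies in $|\xi_2|\le9$, meets $G$. Either way $u'$ is within $W+\sigma$ of $G^*$. By (6) it is not remote, a contradiction.

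**Existence and area.** The half-line from $z$ along the first column of $A$ contains an obstacle point $z+q$. Here $\xi_2(q)=0$, and $\xi_1(q)>g$ by (6). By (S2) and (7) with $t=+\infty$, the map-scan has a point in $H$. Hence $p$ exists by compactness.

In the coordinates $A^{-1}(y-z)$, the polygon $E$ has area at most $\pi$ and contains the disc $\frac12B$. The cut (5) keeps $\frac14B$ and removes from $\frac12B$ a segment of area $\frac14(\pi/3-\sqrt3/4)>0.15>0.04\pi$.

**The true location survives.** Let $\boldsymbol l\in E$. Put $(x,x')=(z,\boldsymbol l)$ if $s=1$, and $(x,x')=(\boldsymbol l,z)$ otherwise, so that $p$ belongs to the scan from $x$. Let $e=A^{-1}(x'-x)$. Then $|e|\le1$, and we must show that $\nu\cdot e\le\frac14$. Suppose the contrary.

Put $t=T(p)$, so that $\xi(p)=(t,0)+8\nu$ and $D_t(p)=8$. By (S1) and (7) there is $q=\lambda p+\zeta\in M-x$ with

$$|\xi(\zeta)|\le0.03,\qquad D_t(q)\le8.03,\qquad \xi_1(q)\ge g .$$

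Relative to $x'$, this obstacle point is $q'=q-Ae$. Since $\xi_1(p)\ge0$,

$$D_t(\lambda p-Ae)^2\le(8\nu_1-e_1)^2+(8\lambda\nu_2-e_2)^2 .$$

The right side is convex in $\lambda$. At $\lambda=1$ it equals $64-16\,\nu\cdot e+|e|^2\le61$. At $\lambda=0$ it exceeds that value by at most $e_2^2\le1$. Hence

$$D_t(q')\le\sqrt{62}+0.03<7.91 .$$

By convexity of $D_t$, the segment $[q,q']$ lies in $|\xi_2|\le9$. Each of its points is an obstacle point relative to some location in $[x,x']\subset E$. By (6) the segment avoids $G$, so $\xi_1(q')\ge g$.

Now (S2) and (7) give a point $p'$ of the scan from $x'$ with $\xi_1(p')\ge g$ and $D_t(p')<8$. Such a point lies in $H$ and has $T(p')<t$. This contradicts the choice of $p$. ∎

#### Step 2: locating the sensor along a line

Reducing the area may leave a long polygon, because the ellipse may keep touching side walls. We therefore use a second, tapered probe. Its profile is chosen so that any permitted disturbance has no more effect than a shift of $O(\delta)$ along its axis.

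Fix $z\in K$ and a unit vector $\omega$. In this step, $u=(u_1,u_2)$ denotes coordinates along $\omega$ and $\omega^\perp$. Set

$$H'=\{u:u_1\ge0,\ |u_2|\le r/2\},\qquad P(u)=u_1+3\kappa\,|u_2|\,(u_1/r)^\gamma. \tag{8}$$

Let $p$ minimise $P$ over $(\mathcal S\cup\mathcal S^M(z))\cap H'$. As before, put $s=1$ if $p$ belongs to the map-scan and $s=-1$ otherwise.

**Lemma 2.** *The point $p$ exists. If $|(\boldsymbol l-z)\cdot\omega^\perp|\le200\sigma$, then $s\,\omega\cdot(\boldsymbol l-z)\le680\delta$.*

*Proof.* A remote vector with $|u_2|\le r/2$ has $|u_1|\ge0.85r$. If $u\in H'$ and $u'\preceq u$, then $u_1'\ge-\sigma$ and $|u_2'|\le|u_2|+W+\sigma$. Consequently,

$$u\in H',\quad |u_2|\le0.49r,\quad u'\preceq u,\quad u'\text{ remote}\qquad\Longrightarrow\qquad u'\in H'. \tag{9}$$

There is an obstacle point $(q_1,0)\in M-z$ with $0<q_1\le R$. By (S2) and (9), the map-scan has a point $u\in H'$ with $u_1\le1.01R$ and $|u_2|\le\sigma$. Thus $p$ exists, and

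$$t:=P(p)\le1.01R+3.03\,\delta\le1.1R .$$

Since $p_1\ge0.85r$, it follows from (8) that $|p_2|\le1.1R/(3\kappa\cdot0.85)\le0.44r$.

**The profile of the probe.** At abscissa $\tau\in(0,t]$, the set $\{P\le t\}$ has half-width

$$w(\tau)=\frac{t-\tau}{3\kappa}\Big(\frac r\tau\Big)^\gamma,\qquad\text{where}\qquad -w'(\tau)=\frac1{3\kappa}\Big(\frac r\tau\Big)^\gamma+\frac{\gamma\,w(\tau)}\tau .$$

The function $w$ has a decreasing inverse $\phi:[0,\infty)\to(0,t]$. The two terms of $-w'$ give, respectively,

$$|\phi'(h)|\le3.3\,\kappa^{1+\gamma},\qquad h\,|\phi'(h)|\le\phi(h)/\gamma. \tag{10}$$

Put $F(u)=u_1-\phi(|u_2|)$. Then $F(p)=0$. For $u_1>0$, the inequality $F(u)<0$ is equivalent to $P(u)<t$.

**Effect of the disturbances.** We claim that, for remote $u\in H'$ and $u'\preceq u$,

$$F(u')\le\max\{F(u),F(u)/2\}+5\delta. \tag{11}$$

Write $u'=\beta u+v$ with $0\le\beta\le\beta_0:=1+W/|u|$ and $|v|\le\sigma$. Let $h=|u_2|$ and $\vartheta=W/(\gamma|u|)\le\frac12$. The second bound in (10) gives

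$$\phi(h)-\phi(\beta_0h)\le\frac{\phi(h)}\gamma\log\beta_0\le\vartheta\,\phi(h)=\vartheta\,(u_1-F(u)).$$

Since $F(\beta u)$ is non-decreasing in $\beta$,

$$F(\beta u)\le F(u)+W+\vartheta\,(u_1-F(u))\le(1-\vartheta)F(u)+2W/\gamma .$$

By the first bound in (10), adding $v$ increases $F$ by at most $4.3\,\kappa^{1+\gamma}\sigma$. This proves (11).

**Comparison of the scans.** Define $x,x'$ as in Lemma 1, and now put $e=x'-x$. Then $|e_2|\le200\sigma$. Suppose that $e_1>680\delta$.

By (S1), (9) and (11), there is $q\in(M-x)\cap H'$ with $|q_2|\le0.45r$ and $F(q)\le5\delta$. Let $q'=q-e\in M-x'$. Every point of $[q,q']$ is an obstacle point relative to a location in $K$, and has second coordinate at most $0.46r$ in absolute value. Its first coordinate therefore never vanishes, so $q'\in H'$. By (10),

$$F(q')\le5\delta-e_1+660\,\kappa^{1+\gamma}\sigma<-15\delta .$$

By (S2), (9) and (11), the scan from $x'$ has a point $p'\in H'$ with $F(p')<0$. Then $P(p')<t$, a contradiction. ∎

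The two probes combine into a procedure $\texttt{refine}(E)$ for small or thin $E$. It applies the cut (5) while $a>100W$ and $b>100\sigma$. If it stops with $a\le100W$, it returns $z$.

Otherwise it takes a longest chord $I$ of the remaining polygon, with direction $\omega$. While $I$ is longer than $\delta$, it computes the sign $s$ of Lemma 2 at the midpoint $z$ of $I$, and keeps the half $\{y\in I:s\,\omega\cdot(y-z)\le0\}$. It returns the midpoint of the final segment.

**Lemma 3.** *For small or thin $E$, the procedure $\texttt{refine}(E)$ uses $O(\log(R/\sigma))$ map-scans and returns a point of $E$. If $\boldsymbol l\in E$, that point is within $900\delta$ of $\boldsymbol l$.*

*Proof.* The area starts at most at $\pi R^2$, and exceeds $\pi(50\sigma)^2$ whenever a cut is made. Lemma 1 therefore bounds the number of cuts by $O(\log(R/\sigma))$. There are at most $\lceil\log_2(R/\delta)\rceil$ bisections.

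Let $\boldsymbol l\in E$. By Lemma 1, it remains in the polygon throughout. If the cuts stop with $a\le100W$, the error is at most $100\delta$.

Otherwise the final polygon has width at most $2b\le200\sigma$. In the possibly degenerate triangle spanned by $I$ and $\boldsymbol l$, the side $I$ is a longest side. Hence the orthogonal projection $\boldsymbol l^*$ of $\boldsymbol l$ onto the line of $I$ lies in $I$. Also $|\boldsymbol l-\boldsymbol l^*|$ is the width of the triangle, which is at most $200\sigma$.

Lemma 2 thus applies at every bisection, and preserves the inequality $\operatorname{dist}(\boldsymbol l^*,I)\le680\delta$. The final error is at most $680\delta+\delta/2+200\sigma\le900\delta$. ∎

#### Step 3: the whole prior

If $K$ is thin, Lemma 3 applies to it directly. Otherwise divide $K$ along the image, under $y\mapsto z_K+A_Ky$, of the square grid of side $1/30$. By (3), this gives at most $60^2$ closed pieces $E_1,E_2,\dots$ with non-empty interior, and they cover $K$. Each piece is small, because $\sqrt2/30<1/20$.

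Put $y_j=\texttt{refine}(E_j)$. Call a point *good* if it is within $900\delta$ of $\boldsymbol l$. At least one $y_j$ is good, and it remains to merge the candidates without knowing which.

For $y,y'\in K$, let $Q(y,y')$ be the rectangle obtained by extending $[y,y']$ by $900\delta$ at each end and on each side. Its orientation is arbitrary if $y=y'$. The polygon $K\cap Q(y,y')$ has non-empty interior, and it is thin because $1800\delta\le r/20$. If either $y$ or $y'$ is good, this polygon contains $\boldsymbol l$, so $\texttt{refine}(K\cap Q(y,y'))$ is good.

Merging the candidates one at a time therefore ends with a good point. Its error is at most $900\delta\le10^3\Delta$.

The number of calls to $\texttt{refine}$ is bounded by an absolute constant. Each iteration makes one pass over two scans. The moments, a cut and a longest chord of a convex polygon are computed in time linear in its number of vertices, and each cut adds at most one vertex. This proves Theorem 1. ∎

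### 3.4 Proof of optimality

Use Cartesian coordinates $(x,y)$ and let $K=[-r,r]^2$. Let $N$ be the least multiple of $4$ with $N\ge12\pi R/\sigma$, and put $\alpha=2\pi/N$. Then

$$\frac{\sigma}{7R}\le\alpha\le\frac\sigma{6R}.$$

The rays have directions $\theta_n=(n+\frac12)\alpha$, a set symmetric about both axes.

In both maps below, every obstacle point is the corner of a quadrant contained in $M$. By Remark 2(b), ranges correct to within $W$ then form a $(W,\sigma)$-scan. So it suffices to find two locations whose exact ranges differ by at most $W$ on every ray.

If $W>\kappa^2\sigma$, then $\Delta\le2W$. Let $M$ be the complement of the open disc of radius $3r$ about the origin. The locations $(0,0)$ and $(W,0)$ have the required property.

Now let $W\le\kappa^2\sigma$. Choose $\gamma\in[0,1]$ with $W=\gamma\,\kappa^{1+\gamma}\sigma$, and put $\Lambda=\kappa^{1+\gamma}\sigma$. The first term in the infimum (2) is non-increasing in its parameter and the second is increasing, so

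$$\Lambda\le\Delta\le2\Lambda .$$

We construct a corridor in two parts. The near part narrows slowly enough for a shift along the corridor to be hidden by range errors. The far part closes in steps that fall between the rays.

**The near part.** Let $L=R/20\ge2r$ and $h=2r(2r/L)^\gamma$, so that $2r\kappa^{-\gamma}\le h\le80r\kappa^{-\gamma}$. Define

$$f_0(x)=\begin{cases}2r,&0\le x\le2r,\\ 2r(2r/x)^\gamma,&2r\le x\le L,\\ h,&x\ge L.\end{cases}$$

**The far part.** For the rays of the first quadrant, put $t_n=\tan\theta_n$. Let $m$ be the largest index with $t_m\le h/(2L)$. It exists because

$$t_0\le\alpha\le\sigma/R\le\kappa^{-1-\gamma}\le h/(2L),$$

where we used $\Lambda\le R$. Since $t_m\le\frac12$ and $\alpha\le10^{-5}$, we have $t_{m+1}\le t_m+1.5\alpha\le4t_m$. Therefore $x_m:=h/t_m$ lies in $[2L,8L]$. Put

$$\rho=\frac{x_m}{m+1},\qquad x_n=x_m+(m-n)\rho\quad(0\le n\le m).$$

From $m+1\le2\theta_m/\alpha\le h/(L\alpha)$ we obtain

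$$\rho\ge\frac{2L^2\alpha}h\ge\frac{\Lambda}{112000}. \tag{12}$$

Define $f=f_0$ on $[0,x_m-\rho/2)$. Define $f=x_nt_n$ on $[x_n-\rho/2,\,x_n+\rho/2)$ for $0\le n\le m$, and $f=0$ from $x_0+\rho/2$ onwards. The two parts join at height $h$, since $x_m-\rho/2\ge L$. For $1\le n\le m$,

$$\frac{x_{n-1}}{x_n}\le1+\frac1{m+1}\le\frac{\theta_n}{\theta_{n-1}}\le\frac{t_n}{t_{n-1}} .$$

So $f$ is non-increasing and right-continuous, and

$$M=\{(x,y):|y|\ge f(|x|)\}$$

is closed and has the quadrant property. Its complement contains $(-2r,2r)^2$. As $x_0+\rho/2<2x_m\le0.8R$, the complement lies in $[-0.8R,0.8R]\times[-2r,2r]$. Hence $K$ is $(r,R)$-admissible.

**Comparison of the ranges.** Place the sensor at $(\varepsilon,0)$, with $|\varepsilon|\le10^{-6}\Lambda$. By (12), $|\varepsilon|<\rho/2$. By symmetry it suffices to examine the first quadrant, for both signs of $\varepsilon$.

A ray with $n\le m$ first meets $M$ at $(x_n+\varepsilon,\,x_nt_n)$. Its range does not depend on $\varepsilon$.

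A ray with $n>m$ first meets $M$ at an abscissa $x<x_m+\varepsilon$, where $f=f_0$. This abscissa solves $(x-\varepsilon)t_n=f_0(|x|)$. The right side is non-increasing for $x\ge-r$, so $x$ is a 1-Lipschitz function of $\varepsilon$. The range is $d=f_0(|x|)/\sin\theta_n$, which is constant while $x\le2r$. For $x>2r$ we have $d\le3x$ and $|f_0'|/f_0\le\gamma/x$. Thus $d$ is $3\gamma$-Lipschitz in $\varepsilon$.

The ranges from $(0,0)$ and $(10^{-6}\Lambda,0)$ therefore differ by at most $\gamma\Lambda=W$. Since $\Lambda\ge\Delta/2$, Theorem 2 follows. ∎

### 3.5 In algorithmic form

Algorithm 1 carries out Step 3, and Algorithm 2 carries out Steps 1 and 2. Both have access to the real scan and to $r,R,W,\sigma$, from which $\gamma$ and $\delta$ are fixed as in subsection 3.3.

**Algorithm 1:** `localise(K)`

```
1  if K is thin: return refine(K)
2  divide K into the small pieces E_1, ..., E_k of Step 3
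3  estimate ← refine(E_1)
4  for j = 2, ..., k:
5      y ← refine(E_j)
6      estimate ← refine(K ∩ Q(estimate, y))
7  return estimate
```

**Algorithm 2:** `refine(E)`

```
1  loop:
2      compute z, a, b from the moments of E
3      if a ≤ 100 W: return z
4      if b ≤ 100 σ: leave the loop
5      choose A and g as in Step 1; request a map-scan from z
6      p ← point of either scan in H with least T, as in (4)
7      E ← E', as in (5)
8  I ← a longest chord of E;  ω ← its direction
9  while length(I) > δ:
10     z ← midpoint of I; request a map-scan from z
11     p ← point of either scan in H' with least P, as in (8)
12     s ← +1 if p is in the map-scan, and −1 otherwise
13     I ← { y in I : s ω·(y − z) ≤ 0 }
14 return midpoint of I
```

No point of one scan is ever paired with a point of the other. Each decision uses one extremal point and the identity of the scan it belongs to.

### 3.6 Commentary

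Three regimes of (2) are worth distinguishing.

- If $\sigma\le W/\kappa^2$, then $\Delta\le2W$. The error is proportional to the range disturbance, as sought in [1], and the constant is the same for all maps.
- If $W=0$, then $\Delta=\kappa\sigma$. For the sensors of Remark 2 this is of order $R^2/(rN)$, so any precision is reached with enough rays.
- If $W=\kappa\sigma$, then $\Delta/W=\inf_\gamma(1/\gamma+\kappa^\gamma)$, which is of order $\log\kappa/\log\log\kappa$ for large $\kappa$. Noise and finite resolution together can thus cost more than any constant times the sum of their separate costs.

**Remark 3** (*Line of sight alone is insufficient*). Let the free space be the open $0.1$-neighbourhood of the edges of the regular hexagonal tiling with unit side. Lines of sight have bounded length. The three neighbours of a vertex are all visible from it, and they have identical scans because they differ by periods of the tiling. So no method can succeed from every initial estimate that is in line of sight of the true location. In particular, "convex" cannot be weakened to "star-shaped" in Theorem 1.

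The same map separates the proposed method from ICTE. If $3$ divides $N$, the ranges from any vertex have period $N/3$, and their first Fourier coefficient vanishes. Started at one vertex, ICTE never moves when the sensor is at a neighbouring vertex. Yet both vertices lie in a narrow admissible rectangle, to which Theorem 1 applies for large $N$.

## 4. A characterisation under missing information

### 4.1 Without a map

One scan can stand in for the map, even though it does not reveal everything that is visible from nearby locations.

**Corollary 1.** *Let $M$ be an unknown closed set. Suppose that $\operatorname{dist}(x_0,M)\ge r$, that every half-line from $x_0$ meets $M$ within distance $R$, and that $|x_1-x_0|\le r/8$. Given $r,R,W,\sigma$ and homoriented $(W,\sigma)$-scans $S_0,S_1$ from $x_0,x_1$, the displacement $x_1-x_0$ can be found to within $O(\kappa(W+\sigma))$.*

*Proof.* If $\kappa(W+\sigma)>10^{-5}r/16$, return zero. Otherwise take $x_0=0$, and put

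$$M^+=M+\tfrac r2B,\qquad K=[-r/8,r/8]^2 .$$

Since $K\subset\frac r4B$, we have $\operatorname{dist}(K,M^+)\ge r/4$ and $M+K\subset M^+$. Hence $K$ is $(r/4,R)$-admissible for $M^+$.

Let $S$ be a $(W,\sigma)$-scan of $M$ from $x$, and let $|z-x|\le r/2$. The disc $B'=\frac r2B+x-z$ contains $0$, and $M^+-z=(M-x)+B'$. If $u'=\lambda u+\zeta$ with $|\zeta|\le W+\sigma$, then for every $y\in B'$,

$$u'+\lambda y=\lambda(u+y)+\zeta,\qquad\lambda y\in B'.$$

Thus $S+B'$ satisfies (S1) and (S2) for $M^+$ from $z$, with parameters $(0,W+\sigma)$.

We may therefore use $S_1+\frac r2B$ as the real scan and $S_0+\frac r2B-z$ as the map-scan from $z\in K$. These sets are compact and avoid $0$. Theorem 1 applies with $\Delta=4\kappa(W+\sigma)$. Each iteration now minimises over a union of discs. ∎

### 4.2 Without a heading or a single convex prior

Remark 3 shows that a unique answer cannot be expected here. The method instead gives a list that covers every possible answer, a counterpart of the problem of [7] for disturbed scans.

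**Corollary 2.** *Let $K_1,\dots,K_J$ be $(r,R)$-admissible, and let $3\Delta\le10^{-5}r$. Let $S\subset2RB$ be a scan in the sensor's own frame. Call a pose $(y,\theta)$ consistent if $y\in\bigcup_jK_j$ and the rotation of $S$ by $\theta$ is a $(W,\sigma)$-scan from $y$. Then $J\lceil2\pi R/\sigma\rceil$ runs of Algorithm 1 produce a list of as many poses, such that every consistent pose is within $3000\Delta$ in location and $\sigma/(2R)$ in heading of a listed one. If the heading is known, $J$ runs suffice.*

*Proof.* Run the algorithm with parameters $(W,3\sigma)$ on each $K_j$, for each of $\lceil2\pi R/\sigma\rceil$ equally spaced headings. The existence of the contact points and the reduction of area depend only on the map-scans. Every run therefore ends within the bound of Theorem 1, even if its heading or its prior is wrong.

For a consistent pose, the nearest trial heading differs by at most $\sigma/(2R)$, which displaces each scan point by at most $\sigma$. By Remark 1, the corresponding input is a $(W,3\sigma)$-scan from $y$. Tripling $\sigma$ at most triples $\Delta$, and Theorem 1 completes the proof. ∎

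## 5. Conclusions

This study asked how accurately a panoramic scan of known heading can be matched to a map of arbitrary shape. For convex priors with clearance $r$ and sight bounded by $R\ge40r$, and for sufficiently small bounded disturbances, the worst-case answer is $\Theta(\Delta)$. A correspondenceless method attains it with logarithmically many map-scans.

The results concern orders of magnitude. The constants were chosen to keep the proofs short and are too large to certify present-day sensors, and no experiments are reported. Gross outliers, such as people absent from the map, violate (S1), and a restricted field of view violates (S2). Neither case is covered.
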